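# Stability of Composition and of the Markov Properties of Discrete Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete determinantal point processes (DPPs) satisfy the composition axiom: a block of variables that is independent of each of two other blocks is independent of their union. We determine how much of this survives when independence is replaced by small mutual information. For real symmetric kernels with eigenvalues in $[\varepsilon,1-\varepsilon]$, we construct examples in which composition loses a factor of order $\varepsilon^{-2}$ as $\varepsilon\to0$. We prove that no more is lost, whatever the number of items. The corresponding Gaussian loss is at most $\varepsilon^{-1}$. For the same kernels, the information between two blocks is comparable to the sum of the fourth powers of the kernel entries joining them, and the best upper constant has order $\varepsilon^{-4}$. The context-specific undirected theory has no such dimension-free version. For fixed $\varepsilon\le1/4$ and $n$ items, intersection loses a factor of order $n$, and the passage from the pairwise to the global Markov property loses a factor of order $n^2$.

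## 1 Introduction

A determinantal point process (DPP) on a finite set $V$ can be viewed as a binary random vector $X=(X_v)_{v\in V}$ with
$$\mathbb P(X_A=1_A)=\det(K_A),\qquad A\subseteq V,$$
where the kernel $K$ is a real symmetric matrix and $0\preceq K\preceq I$. These distributions are widely used to select diverse subsets; see Kulesza and Taskar (2012).

Sadeghi and Rinaldo (2019) showed that their independence structure resembles that of Gaussian distributions. Two blocks $X_A$ and $X_B$ are independent exactly when $K_{A,B}=0$, composition holds, and the process is Markov to the bidirected graph of $K$. When all conditioning variables are set to $1$, intersection holds, and the process is Markov to the undirected graph of $K^{-1}$. These results concern exact zeros. They do not tell us whether many weak dependences, each negligible alone, can combine into a strong one.

Our aim is to find how far these results extend to approximate independence. We measure dependence by the mutual information $\mathcal I$. We write $\mathcal K_\varepsilon$ for the class of real symmetric kernels, of any size, with eigenvalues in $[\varepsilon,1-\varepsilon]$, and we set $\theta=\varepsilon(1-\varepsilon)$. Our results are as follows.

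1. For every kernel in $\mathcal K_\varepsilon$ and disjoint $A,B,C,D$,
$$\mathcal I(A;B\cup D\mid C)\le\frac1{4\theta^2}\big(\mathcal I(A;B\mid C)+\mathcal I(A;D\mid C)\big).$$
For each $\varepsilon\le1/8$ we construct a kernel that requires a factor of at least $2^{-13}\varepsilon^{-2}$. Without a bound on the spectrum, both terms on the right can tend to zero while the left side tends to infinity.

2. For every kernel in $\mathcal K_\varepsilon$ and disjoint $A,B$,
$$8\sum_{i\in A,\,j\in B}K_{ij}^4\;\le\;\mathcal I(A;B)\;\le\;\frac1{4\theta^4}\sum_{i\in A,\,j\in B}K_{ij}^4 .$$
A second example shows that the order $\varepsilon^{-4}$ cannot be improved. The upper bound gives a dimension-free global Markov property for bidirected graphs.

3. For fixed $\varepsilon\le1/4$, the two context-specific implications behind the undirected Markov property are not dimension-free on $\mathcal K_\varepsilon$. On $n$ items, their best constants have orders $n$ and $n^2$.

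For a Gaussian vector with covariance matrix in $\mathcal K_\varepsilon$, composition loses a factor of at most $\varepsilon^{-1}$. The two families therefore obey the same axiom with different powers of the condition number.

The closest earlier results are the exact statements of Tadić (2014) and Sadeghi and Rinaldo (2019). The quantitative results that we know of, such as the mixing conditions and bounds of Shirai and Takahashi (2003) and Poinas et al. (2019), involve squares of kernel entries. The general question of when an independence implication relaxes to an information inequality is studied by Kaced and Romashchenko (2013) and Kenig and Suciu (2022). Boege (2025) gives information-theoretic criteria for intersection and composition. We are not aware of earlier work on the best constants for DPPs.

## 2 Preliminaries

This section collects the formulas for DPPs and for mutual information that we use, and records the Gaussian benchmark. Throughout, $0<\varepsilon<1/2$, $n=|V|$, logarithms are natural, and $A,B,C,D$ are disjoint subsets of $V$.

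### 2.1 Determinantal point processes

#### 2.1.1 DPPs as random sign vectors

We identify $x\in\{0,1\}^V$ with the sign vector $s=2x-1$, and put $S=\operatorname{diag}(s)$ and $H=2K-I$. Then $K\in\mathcal K_\varepsilon$ if and only if $\|H\|\le1-2\varepsilon$. Inclusion-exclusion gives
$$\mathbb P(X=x)=2^{-n}\det(I+SH)=2^{-n}\det(S)\det(S+H).\tag{1}$$
We write $v_i=K_{ii}(1-K_{ii})$ for the variance of $X_i$. For $i\ne j$, we have $\operatorname{Cov}(X_i,X_j)=-K_{ij}^2$.

#### 2.1.2 Marginal and conditional kernels

Let $K\in\mathcal K_\varepsilon$. The vector $X_B$ is a DPP with kernel $K_B$. Define the random matrix
$$\Gamma_B=(S_B+H_B)^{-1},$$
which is a function of $X_B$. Taking a Schur complement in (1) shows that, given $X_B$, the vector $X_A$ is a DPP with kernel
$$K_A-2K_{A,B}\,\Gamma_B\,K_{B,A}.\tag{2}$$
Suppose in addition that $K_{A,B}=\tau\alpha\beta^\top$ for a scalar $\tau$ and vectors $\alpha,\beta$. The matrix determinant lemma then gives
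$$\frac{\mathbb P(X_A=x_A,X_B=x_B)}{\mathbb P(X_A=x_A)\,\mathbb P(X_B=x_B)}=1-\tau^2\,(2\alpha^\top\Gamma_A\alpha)\,(2\beta^\top\Gamma_B\beta).\tag{3}$$

We denote the kernel of $X_{V\setminus C}$ given $X_C=1_C$ by $K^C$. It is the Schur complement of $K_C$ in $K$, so
$$K^C=(\Omega_{V\setminus C})^{-1},\qquad\text{where }\Omega=K^{-1}.\tag{4}$$

**Lemma 1.** *The class $\mathcal K_\varepsilon$ is closed under marginalization and under conditioning on any event $X_C=x_C$.*

*Proof.* Passing to a principal submatrix preserves upper and lower bounds on the spectrum. This covers marginalization and, by (4), conditioning on $X_k=1$. The vector $1-X$ has kernel $I-K\in\mathcal K_\varepsilon$, which covers conditioning on $X_k=0$. Now condition on one item at a time. ∎

### 2.2 Approximate independence models

#### 2.2.1 Mutual information

We write $\mathcal I(A;B\mid C)$ for the conditional mutual information of $X_A$ and $X_B$ given $X_C$; see Cover and Thomas (2006). It vanishes exactly when the corresponding conditional independence holds. Order $V$, and let $A_{<i}$ be the set of elements of $A$ preceding $i$. The chain rule gives
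$$\mathcal I(A;B\mid C)=\sum_{i\in A}\mathcal I(i;B\mid C\cup A_{<i})=\sum_{i\in A,\,j\in B}\mathcal I(i;j\mid C\cup A_{<i}\cup B_{<j}).\tag{5}$$

Let $z$ be the ratio on the left of (3), and let $\mathbb E_\otimes$ denote expectation under the product of the two marginal laws. Since $\mathcal I(A;B)=\mathbb E_\otimes(z\log z-z+1)$, we have
$$\tfrac12\,\mathbb E_\otimes\big[(1-z)^2\,\mathbf 1_{z\le1}\big]\le\mathcal I(A;B)\le\mathbb E_\otimes(1-z)^2.\tag{6}$$
For a single item $i\notin B$, Pinsker's inequality and the upper bound in (6) give
$$2\operatorname{Var}\big(\mathbb E[X_i\mid X_B]\big)\le\mathcal I(i;B)\le\frac{\operatorname{Var}\big(\mathbb E[X_i\mid X_B]\big)}{v_i}.\tag{7}$$
For a DPP, $\operatorname{Var}(\mathbb E[X_i\mid X_j])=K_{ij}^4/v_j$, and hence
$$8K_{ij}^4\le\mathcal I(i;j)\le\frac{K_{ij}^4}{v_iv_j}.\tag{8}$$

We say that *composition holds with constant $\Lambda$* if, for all $A,B,C,D$,
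$$\mathcal I(A;B\cup D\mid C)\le\Lambda\big(\mathcal I(A;B\mid C)+\mathcal I(A;D\mid C)\big).$$

#### 2.2.2 Context-specific information

We write $\mathcal I_1(A;B\mid C)$ for the mutual information of $X_A$ and $X_B$ under the conditional law given the single event $X_C=1_C$. It vanishes exactly when $X_A$ and $X_B$ are independent in that context. For $C=\varnothing$ it equals $\mathcal I(A;B)$.

### 2.3 Graphical models

#### 2.3.1 Bidirected and undirected graphs

In a bidirected graph, $A$ and $B$ are *separated given $C$* if no path inside $A\cup B\cup C$ joins them. In an undirected graph, they are separated given $C$ if every path joining them meets $C$. The global Markov property requires conditional independence for every separation. The pairwise property requires non-adjacent nodes to be independent, marginally in the bidirected case and given all other nodes in the undirected case.

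#### 2.3.2 The Gaussian benchmark

The following elementary bound is included only for comparison.

**Lemma 2.** *For a Gaussian vector with covariance matrix $\varepsilon I\preceq\Sigma\preceq I$, composition holds with constant $1/\varepsilon$.*

*Proof.* Marginal and conditional covariance matrices obey the same spectral bounds. By (5), we may therefore take $A=\{i\}$, $C=\varnothing$ and $V=\{i\}\cup R$, where $R=B\cup D$. Put $k=\Sigma_{R,i}$ and $y=\Sigma_{ii}(\Sigma^{-1})_{ii}$. The $i$th column of $\Sigma^{-1}\Sigma=I$ gives $k^\top(\Sigma^{-1})_Rk=\Sigma_{ii}(y-1)$. Thus
$$2\mathcal I(i;R)=\log y\le y-1\le\frac{\|k_B\|_2^2+\|k_D\|_2^2}{\varepsilon\Sigma_{ii}}.$$
On the other hand, $2\mathcal I(i;B)=-\log(1-k_B^\top\Sigma_B^{-1}k_B/\Sigma_{ii})\ge\|k_B\|_2^2/\Sigma_{ii}$, and likewise for $D$. ∎

## 3 DPPs and approximate conditional independence

We first prove the upper bounds and then construct the examples that match them. The first inequality needs no assumption on the spectrum. Its left half is known in physics as monogamy of mutual information (Hayden et al., 2013). The proof compares the law of three items with the superposition approximation of Kirkwood (1935).

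**Proposition 1.** *For every DPP, $\mathcal I(A;B\mid C)$ is non-decreasing in $C$. Consequently,*
$$\mathcal I(A;B\mid C)+\mathcal I(A;D\mid C)\le\mathcal I(A;B\cup D\mid C)\le\mathcal I(A;B\mid C\cup D)+\mathcal I(A;D\mid C\cup B).$$

*Proof.* By continuity, assume $0\prec K\prec I$. For distinct $i,j,k$, let $p_i$, $p_{ij}$ and $p_{ijk}$ denote the marginal mass functions, and put $w=p_{ij}p_{jk}p_{ik}/(p_ip_jp_k)$. By Jensen's inequality,
$$\mathcal I(i;j\mid k)-\mathcal I(i;j)=\mathbb E\log\frac{p_{ijk}}{w}\ge-\log\sum_{x_i,x_j,x_k}w.$$
Let $\xi_i$ be $x_i$ standardized, and let $\rho_{ij}$ be the correlation of $X_i$ and $X_j$. Since the variables are binary, $p_{ij}=p_ip_j(1+\rho_{ij}\xi_i\xi_j)$. Expanding the product gives $\sum w=1+\rho_{ij}\rho_{jk}\rho_{ik}$. All three correlations are non-positive, so $\sum w\le1$ and $\mathcal I(i;j\mid k)\ge\mathcal I(i;j)$.

Apply this to the conditional DPP given $X_C$ and average. It follows that $\mathcal I(i;j\mid C)$ is non-decreasing in $C$, and (5) extends this to blocks. Both displayed inequalities now follow from
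$$\mathcal I(A;B\cup D\mid C)=\mathcal I(A;B\mid C)+\mathcal I(A;D\mid C\cup B).\qquad∎$$

Thus intersection and downward-stability hold with constant $1$ for ordinary conditional independence. The three-item kernel that Sadeghi and Rinaldo (2019) offer against downward-stability does not contradict this: a zero in $K^{-1}$ gives independence in the context $X_3=1$, but not in general in the context $X_3=0$.

To obtain composition we must reverse the left inequality of Proposition 1. By (2) and (7), this is a question about the second moment of a quadratic form in $\Gamma_B$, which the next three lemmas answer. For a function $g$ of $s$, let $g^j$ be the function obtained by reversing the sign of $s_j$.

**Lemma 3.** *Suppose that $\|H\|<1$. Let $c\in\mathbb C^V$ and $\psi=(S+H)^{-1}c$. For every function $g$ and every $j\in V$,*
$$\mathbb E[g\,\psi_j]=\tfrac12\,\mathbb E[(g-g^j)\,\psi_j].\tag{9}$$
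*Moreover, $\mathbb E\psi=0$ and*
$$\mathbb E\|\psi\|_2^2\le\frac{\|c\|_2^2}{1-\|H\|^2}.\tag{10}$$

*Proof.* By (1),
$$\mathbb P(X=x)\,\psi_j=2^{-n}\det(S)\,\big(\operatorname{adj}(S+H)\,c\big)_j.$$
Row $j$ of the adjugate does not involve $s_j$, so this expression is odd in $s_j$. Hence $\mathbb E[g^j\psi_j]=-\mathbb E[g\psi_j]$, which is (9). Taking $g=1$ gives $\mathbb E\psi=0$.

Next, $S\psi=c-H\psi$, and $S$ is an isometry. The cross term has mean zero, so $\mathbb E\|\psi\|_2^2=\|c\|_2^2+\mathbb E\|H\psi\|_2^2$. This implies (10). ∎

The identity $\mathbb E\psi=0$ is a form of the martingale property of conditional kernels (Bufetov et al., 2021). For real $b=c$, the quantity in the next lemma is a multiple of the Fisher information in a rank-one direction; the Fisher information of DPPs is studied by Brunel et al. (2017). We use the standard device of differentiating along a noise semigroup (see Bakry et al., 2014). Here we run it backwards, removing noise for as long as the spectrum allows.

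**Lemma 4.** *For $K\in\mathcal K_\varepsilon$ and $b,c\in\mathbb C^V$,*
$$\mathbb E\,|b^\top\Gamma_Vc|^2\le\frac{\|b\|_\infty^2\,\|c\|_2^2}{8\theta^2}.$$

*Proof.* Assume $\|b\|_\infty=\|c\|_2=1$, and put $\rho=1-2\varepsilon$. For $1\le t<1/\rho$, the matrix $(I+tH)/2$ is the kernel of a DPP with strictly positive mass function $p=2^{-n}\det(I+tSH)$. Let $\mathbb E_t$ be its expectation, and define
$$\psi=(S+tH)^{-1}c,\qquad u=t\,b^\top\psi,\qquad J(t)=\mathbb E_t|u|^2.$$
We need to bound $J(1)$, which we may assume to be positive.

We first compute $J'$. By Jacobi's formula,
$$pu=2^{-n}\frac{\partial}{\partial\zeta}\Big|_{\zeta=0}\det\big(I+tS(H+\zeta cb^\top)\big).$$
So $p$ and $pu$ are multi-affine polynomials in the variables $ts_j$, with coefficients that do not depend on $t$. Every such polynomial $g$ satisfies $t\,\partial_tg=\frac12\sum_j(g-g^j)$. Differentiating $J=\sum_s|pu|^2/p$, we get
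$$\begin{aligned}tJ'(t)&=\frac12\sum_j\sum_s\Big(2\operatorname{Re}\big(\bar u\,(pu-p^ju^j)\big)-|u|^2(p-p^j)\Big)\\&=\frac12\sum_j\sum_s\Big(p|u|^2-2p^j\operatorname{Re}(\bar uu^j)+p^j|u|^2\Big)\\&=\frac12\sum_j\mathbb E_t|u-u^j|^2.\end{aligned}\tag{11}$$
In the last step we reversed $s_j$ in the second and third terms. In particular, $J$ is non-decreasing and stays positive.

We now apply Lemma 3 to $tH$. By (9),
$$J(t)=t\sum_jb_j\,\mathbb E_t[\bar u\,\psi_j]=\frac t2\sum_jb_j\,\mathbb E_t\big[(\bar u-\bar u^j)\,\psi_j\big].$$
The Cauchy-Schwarz inequality, (10) and (11) give
$$J(t)^2\le\frac{t^2}4\cdot2tJ'(t)\cdot\frac1{1-t^2\rho^2},$$
that is, $-(1/J)'\ge2(1-t^2\rho^2)t^{-3}$. Integrate up to $T<1/\rho$, discard the positive term $1/J(T)$, and let $T\to1/\rho$. With $y=t^{-2}$, this yields
$$\frac1{J(1)}\ge\int_{\rho^2}^1\Big(1-\frac{\rho^2}y\Big)dy\ge\int_{\rho^2}^1(y-\rho^2)\,dy=\frac{(1-\rho^2)^2}2=8\theta^2.\qquad∎$$

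Fourth powers enter when we interpolate between Lemma 4 and its transpose, as in the proof of the Riesz-Thorin theorem.

**Lemma 5.** *For $K\in\mathcal K_\varepsilon$ and $i\notin B$,*
$$\operatorname{Var}\big(\mathbb E[X_i\mid X_B]\big)\le\frac1{2\theta^2}\sum_{j\in B}K_{ij}^4.$$

*Proof.* Let $k=K_{B,i}$ and $M=\sum_{j\in B}k_j^4$. For $\zeta\in\mathbb C$, let $k(\zeta)$ have entries $\operatorname{sgn}(k_j)|k_j|^{2\zeta}$, taken to be $0$ where $k_j=0$. Put
$$\Phi(\zeta)=k(\zeta)^\top\,\Gamma_B\,k(1-\zeta).$$
This is an entire function with values in the finite-dimensional space $L^2(\mathbb P)$, and it is bounded on the strip $0\le\operatorname{Re}\zeta\le1$.

If $\operatorname{Re}\zeta=0$, then $\|k(\zeta)\|_\infty\le1$ and $\|k(1-\zeta)\|_2^2=M$. Lemma 4, applied to $K_B$, gives $\mathbb E|\Phi(\zeta)|^2\le M/(8\theta^2)$. Since $\Gamma_B$ is symmetric, the same bound holds for $\operatorname{Re}\zeta=1$. By Hadamard's three-lines theorem, it also holds at $\zeta=1/2$.

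Finally, (2) gives $\mathbb E[X_i\mid X_B]=K_{ii}-2\Phi(1/2)$, and $K_{ii}$ is the mean of $X_i$. ∎

**Theorem 1.** *For $K\in\mathcal K_\varepsilon$, composition holds with constant $1/(4\theta^2)$. The same inequality holds under the conditional law given any single event $X_C=x_C$.*

*Proof.* By (7) and Lemma 5, for $i\notin R\subseteq V$,
$$\mathcal I(i;R)\le\frac1{2\theta^2}\sum_{j\in R}\frac{K_{ij}^4}{v_i}=\frac1{2\theta^2}\sum_{j\in R}\operatorname{Var}\big(\mathbb E[X_j\mid X_i]\big).$$
Let $A$ be disjoint from $R$. By Lemma 1, we may apply this bound conditionally on $X_{A_{<i}}$, average, and sum over $i\in A$. By (5), the left sides add up to $\mathcal I(A;R)$. For each $j$, the terms on the right are the second moments of the increments of the martingale obtained from $X_j$ by revealing $X_A$ one item at a time. Therefore
$$\mathcal I(A;R)\le\frac1{2\theta^2}\sum_{j\in R}\operatorname{Var}\big(\mathbb E[X_j\mid X_A]\big).\tag{12}$$

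Take $R=B\cup D$. The lower bound in (7), followed by repeated use of Proposition 1, gives
$$\mathcal I(A;B\cup D)\le\frac1{4\theta^2}\sum_{j\in B\cup D}\mathcal I(A;j)\le\frac1{4\theta^2}\big(\mathcal I(A;B)+\mathcal I(A;D)\big).$$
By Lemma 1, this also holds given $X_C=x_C$. Averaging over $x_C$ completes the proof. ∎

The same argument gives a two-sided version of the criterion $K_{A,B}=0$ for independence.

**Theorem 2.** *For $K\in\mathcal K_\varepsilon$,*
$$8\sum_{i\in A,\,j\in B}K_{ij}^4\;\le\sum_{i\in A,\,j\in B}\mathcal I(i;j)\;\le\;\mathcal I(A;B)\;\le\;\frac1{4\theta^4}\sum_{i\in A,\,j\in B}K_{ij}^4.$$

*Proof.* The first inequality is (8). The second follows from (5) and Proposition 1. For the third, take $R=B$ in (12) and bound each variance by Lemma 5. ∎

We now show that neither power of $\varepsilon$ can be lowered. Fix $\varepsilon\le1/8$, and put
$$r=1-4\varepsilon,\qquad m=\lceil1/(4\varepsilon)\rceil.$$
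Take $2m$ items arranged in $m$ pairs. Let $W$ be the permutation matrix that exchanges the two members of each pair, and let $\phi$ be the unit vector with all entries equal to $(2m)^{-1/2}$. Define
$$K_0=\tfrac12(I+rW)-r\phi\phi^\top.$$

To see the idea, imagine that $r=1$. The process then has one empty pair, at a random position, and exactly one point in every other pair. For our value of $r$, the event that every pair holds exactly one point has probability of order $\varepsilon$. This probability is very sensitive to a perturbation of the kernel along $\phi$. An observer who sees only one member of each pair cannot recognize the event.

**Lemma 6.** *The eigenvalues of $K_0$ are $2\varepsilon$ and $1-2\varepsilon$, and $K_0\phi=2\varepsilon\phi$. For the DPP with kernel $K_0$, let $F=2\phi^\top\Gamma_V\phi$, and let $\mathcal E$ be the event that every pair holds exactly one point. Then $F$ is positive on $\mathcal E$, and*
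$$\mathbb E\big[F^2\mathbf 1_{\mathcal E}\big]\ge\frac1{64\varepsilon}.$$

*Proof.* The matrix $(I+rW)/2$ has eigenvalues $(1\pm r)/2$, and $W\phi=\phi$. Subtracting $r\phi\phi^\top$ lowers the eigenvalue of $\phi$ from $(1+r)/2$ to $(1-r)/2=2\varepsilon$.

Here $H=rW-2r\phi\phi^\top$. On $\mathcal E$ we have $SW=-WS$ and $\phi^\top S\phi=0$. Hence $(S+rW)^2=(1+r^2)I$, and
$$\gamma:=\phi^\top(S+rW)^{-1}\phi=\frac r{1+r^2},\qquad\det(I+rSW)=(1+r^2)^m.$$
Put $q=(1-r^2)/2$. By (1) and the matrix determinant lemma, each of the $2^m$ outcomes in $\mathcal E$ has probability $4^{-m}(1+r^2)^m(1-2r\gamma)$. Thus $\mathbb P(\mathcal E)=q(1-q)^{m-1}$. By the Sherman-Morrison formula,
$$F=\frac{2\gamma}{1-2r\gamma}=\frac rq\qquad\text{on }\mathcal E.$$
It follows that $\mathbb E[F^2\mathbf 1_{\mathcal E}]=r^2(1-q)^{m-1}/q$. To conclude, note that $r\ge1/2$, that $q\le4\varepsilon\le1/2$, and that $(1-q)^{m-1}\ge(1-4\varepsilon)^{1/(4\varepsilon)}\ge1/4$. ∎

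**Theorem 3.** *Let $0<\varepsilon\le1/8$.*

*(a) There are a kernel in $\mathcal K_\varepsilon$, an item $i$ and blocks $B,D$ such that*
$$\mathcal I(i;B\cup D)\ge2^{-10}\varepsilon,\qquad\mathcal I(i;B)=\mathcal I(i;D)\le4\varepsilon^3.$$

*(b) There are a kernel in $\mathcal K_\varepsilon$ and blocks $A,B$ such that*
$$\mathcal I(A;B)\ge2^{-13}\varepsilon^2,\qquad\sum_{i\in A,\,j\in B}K_{ij}^4\le4\varepsilon^6,\qquad\sum_{i\in A,\,j\in B}\mathcal I(i;j)\le2^7\varepsilon^6.$$

*Hence the constants $1/(4\theta^2)$ and $1/(4\theta^4)$ in Theorems 1 and 2 are optimal up to absolute factors.*

*Proof.* (a) Let $B$ contain the first member of each pair and $D$ the second. Add an item $i$, and set
$$K=\begin{pmatrix}1/2&\tau\phi^\top\\\tau\phi&K_0\end{pmatrix},\qquad\tau^2=\varepsilon/4.$$
On the span of $e_i$ and $\phi$, this acts as the $2\times2$ matrix with diagonal $(1/2,2\varepsilon)$ and off-diagonal entry $\tau$. The eigenvalues of that matrix lie in $[\varepsilon,1-\varepsilon]$, because
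$$\tau^2\le(1/2-\varepsilon)\,\varepsilon\le(1/2-\varepsilon)(1-3\varepsilon).$$
The other eigenvalues are eigenvalues of $K_0$, so $K\in\mathcal K_\varepsilon$.

By (3), the density ratio for $X_i$ and $X_{B\cup D}$ is $z=1-2\tau^2s_iF$. Restrict the lower bound in (6) to the event $\{s_i=1\}\cap\mathcal E$. Lemma 6 gives
$$\mathcal I(i;B\cup D)\ge\tfrac12\cdot\tfrac12\cdot4\tau^4\,\mathbb E\big[F^2\mathbf 1_{\mathcal E}\big]\ge2^{-10}\varepsilon.$$

Next, let $\sigma=m^{-1}\sum_{j\in B}s_j$, and let $w\in\mathbb R^B$ have all entries equal to $m^{-1/2}$. By (2), the kernel of $X_B$ given $X_i$ is $\frac12\big(I-(r+2\tau^2s_i)ww^\top\big)$. By (1),
$$\mathbb P(X_B=x_B\mid X_i)=2^{-m}\big(1-(r+2\tau^2s_i)\sigma\big),\qquad\mathbb P(X_B=x_B)=2^{-m}(1-r\sigma).$$
Let $\mathbb E_0$ denote expectation under uniform signs. Then $\sigma$ is symmetric, $\mathbb E_0\sigma^2=1/m$ and $\mathbb E_0\sigma^4\le3/m^2$. The upper bound in (6) gives
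$$\mathcal I(i;B)\le4\tau^4\,\mathbb E_0\frac{\sigma^2}{1-r\sigma}=4\tau^4\,\mathbb E_0\frac{\sigma^2}{1-r^2\sigma^2}\le\frac{\varepsilon^2}4\Big(\frac1m+\frac3{m^2(1-r)}\Big)\le4\varepsilon^3.$$
By symmetry, $\mathcal I(i;D)=\mathcal I(i;B)$.

(b) Let $A$ and $B$ be two copies of the $2m$ items, and set
$$K=\begin{pmatrix}K_0&\varepsilon\phi\phi^\top\\\varepsilon\phi\phi^\top&K_0\end{pmatrix}.$$
The coupling replaces two eigenvalues $2\varepsilon$ by $\varepsilon$ and $3\varepsilon$, so $K\in\mathcal K_\varepsilon$. By (3), $z=1-\varepsilon^2F(x_A)F(x_B)$. Restricting (6) to $\mathcal E\times\mathcal E$ gives
$$\mathcal I(A;B)\ge\tfrac12\,\varepsilon^4\,(64\varepsilon)^{-2}=2^{-13}\varepsilon^2.$$
The $4m^2$ entries of $K_{A,B}$ all equal $\varepsilon/(2m)$, so their fourth powers add up to $\varepsilon^4/(4m^2)\le4\varepsilon^6$. Every diagonal entry equals $1/2-r/(2m)\in[1/4,1/2]$, so every variance is at least $3/16$. The last bound follows from (8). ∎

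Without a bound on the spectrum, composition has no dimension-free approximate version, even a nonlinear one.

**Corollary 1.** *For every $\delta>0$, there is a DPP with $0\prec K\prec I$ and blocks $A,B,D$ such that $\mathcal I(A;B)\le\delta$, $\mathcal I(A;D)\le\delta$ and $\mathcal I(A;B\cup D)\ge1/\delta$.*

*Proof.* Take the direct sum of $\lceil\varepsilon^{-2}\rceil$ copies of the kernel in Theorem 3(a). Information is additive over the independent copies. The first two quantities are therefore at most $8\varepsilon$, and the third is at least $2^{-10}/\varepsilon$. Now take $\varepsilon$ small. ∎

## 4 DPPs and Approximate Graphical Models

We now apply these bounds to the two graphs attached to a DPP. The bidirected Markov property is stable uniformly in the number of items, while the undirected one is not.

### 4.1 DPPs and Approximate Bidirected Graphical Models

In the next result the graph is arbitrary. For instance, it may be obtained from the graph of $K$ by discarding small entries.

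**Proposition 2.** *Let $K\in\mathcal K_\varepsilon$, and let $G$ be a bidirected graph on $V$. If $A$ and $B$ are separated given $C$ in $G$, then*
$$\mathcal I(A;B\mid C)\le\frac1{4\theta^4}\sum K_{ij}^4\le\frac1{32\theta^4}\sum\mathcal I(i;j),$$
*where both sums run over the unordered non-adjacent pairs in $A\cup B\cup C$. For $\varepsilon\le1/8$, both bounds on $\mathcal I(A;B\mid C)$ are optimal up to absolute factors.*

*Proof.* Let $A'$ consist of $A$ and all nodes joined to it by a path inside $A\cup B\cup C$. Let $B'=(A\cup B\cup C)\setminus A'$. Then $B\subseteq B'$, and no edge joins $A'$ to $B'$. The chain rule gives $\mathcal I(A;B\mid C)\le\mathcal I(A';B')$, and we apply Theorem 2 and (8). For optimality, use Theorem 3(b), with $G$ the disjoint union of the complete graphs on $A$ and $B$. ∎

Since the bounds do not depend on $n$, they pass to infinite base sets.

**Example 1.** Let $f$ be an even measurable function on the circle with values in $[\varepsilon,1-\varepsilon]$. Consider the stationary DPP on $\mathbb Z$ with kernel $K_{ij}=\hat f(i-j)$; see Lyons and Steif (2003). Its finite marginals have kernels in $\mathcal K_\varepsilon$. Taking suprema over finite blocks in Theorem 2 gives, for every $g\ge1$,
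$$8T_g\le\mathcal I\big((-\infty,0];[g,\infty)\big)\le\frac{T_g}{4\theta^4},\qquad T_g=\sum_{k\ge g}(k-g+1)\,\hat f(k)^4.$$
Thus the past and the future share finite information if and only if $\sum_{k\ge1}k\hat f(k)^4<\infty$. In that case $T_g\to0$, and by Pinsker's inequality the process is weak Bernoulli. Shirai and Takahashi (2003) obtain the weak Bernoulli property when $\sum_{k\ge1}k\hat f(k)^2<\infty$. Their condition fails for non-constant step functions, while the fourth-power condition holds whenever $f$ has bounded variation.

### 4.2 DPPs and Approximate Undirected Graphical Models

Sadeghi and Rinaldo (2019) pass from the pairwise to the global undirected Markov property by using intersection in the context of all ones. The approximate form of that axiom is
$$\mathcal I_1(A;B\cup D\mid C)\le\Lambda\big(\mathcal I_1(A;B\mid C\cup D)+\mathcal I_1(A;D\mid C\cup B)\big).\tag{13}$$
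The approximate form of the passage itself is, for $V=A\cup B\cup C$,
$$\mathcal I_1(A;B\mid C)\le\Lambda'\sum_{i\in A,\,j\in B}\mathcal I_1\big(i;j\mid V\setminus\{i,j\}\big).\tag{14}$$
By Theorem 2, both compare sums of fourth powers. Matrix inversion can concentrate many small entries into a single large one, and this causes a loss that grows with $n$.

**Theorem 4.** *Fix $0<\varepsilon\le1/4$. Over kernels in $\mathcal K_\varepsilon$ on $n\ge4$ items, the least valid constant in (13) has order $n$, and the least valid constant in (14) has order $n^2$. The implied constants depend only on $\varepsilon$.*

*Proof.* In this proof, $O(\cdot)$ may depend on $\varepsilon$. By Lemma 1, Theorem 2 applies to every conditional kernel that appears.

*Upper bound in (13).* We may assume $C=\varnothing$. Put $R=B\cup D$. For $i\in A$, let $\beta=K_{i,R}K_R^{-1}$. Block elimination gives
$$\beta_B=K^D_{i,B}(K^D_B)^{-1},\qquad\beta_D=K^B_{i,D}(K^B_D)^{-1}.$$
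Therefore
$$\|K_{i,R}\|_2^2\le\|\beta\|_2^2\le\varepsilon^{-2}\big(\|K^D_{i,B}\|_2^2+\|K^B_{i,D}\|_2^2\big).$$
Squaring and using the Cauchy-Schwarz inequality, we get
$$\sum_{j\in R}K_{ij}^4\le n\,\varepsilon^{-4}\Big(\sum_{j\in B}(K^D_{ij})^4+\sum_{j\in D}(K^B_{ij})^4\Big).$$
Sum over $i\in A$ and apply Theorem 2 on both sides.

*Upper bound in (14).* By (4), the conditional kernel of $\{i,j\}$, given that all other items are present, has off-diagonal entry $-\Omega_{ij}/\det\Omega_{\{i,j\}}$. This determinant lies in $[1,\varepsilon^{-2}]$, so (8) gives
$$8\varepsilon^8\,\Omega_{ij}^4\le\mathcal I_1\big(i;j\mid V\setminus\{i,j\}\big)\le\theta^{-2}\,\Omega_{ij}^4.\tag{15}$$
Also by (4), $K^C_{A,B}=-(\Omega_A)^{-1}\Omega_{A,B}K^C_B$, and both outer factors have norm at most $1$. With $\|\cdot\|_F$ the Frobenius norm,
$$\sum_{i\in A,\,j\in B}(K^C_{ij})^4\le\|K^C_{A,B}\|_F^4\le\|\Omega_{A,B}\|_F^4\le n^2\sum_{i\in A,\,j\in B}\Omega_{ij}^4.$$
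The bound follows from Theorem 2 and (15).

*The examples.* Let $\ell\in\{3,4\}$. Partition $V$ into non-empty sets $U_1,\dots,U_\ell$, with $U_1=\{a\}$ and $U_\ell=\{b\}$. Let $w_k$ be the indicator vector of $U_k$, scaled to unit length. Define $K=\Omega^{-1}$ by
$$\Omega=3I-\frac12\sum_{k=1}^{\ell-1}\big(w_kw_{k+1}^\top+w_{k+1}w_k^\top\big).$$
The eigenvalues of $\Omega$ lie in $[2,4]$, so $K\in\mathcal K_{1/4}\subseteq\mathcal K_\varepsilon$. On the span of the $w_k$, the matrix $\Omega$ is a fixed tridiagonal matrix $T$. Hence $K_{ab}=2^{1-\ell}/\det T$, which is positive and does not depend on $n$. By (8), any two disjoint blocks containing $a$ and $b$, respectively, share information at least $8K_{ab}^4$.

For (13), take $\ell=3$, $A=\{a\}$, $B=U_2$, $D=\{b\}$ and $C=\varnothing$. Since $\Omega_{ab}=0$, we have $\mathcal I_1(A;D\mid B)=0$. By (4), the row $K^D_{a,B}$ is a multiple of the restriction of $w_2^\top$ to $B$, and it has length at most $1$. Its fourth powers add up to at most $1/(n-2)$, so $\mathcal I_1(A;B\mid D)=O(1/n)$ by Theorem 2. The left side of (13) is bounded below, so $\Lambda$ is at least a constant times $n$.

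For (14), take $\ell=4$, with $|U_2|$ and $|U_3|$ differing by at most one. Let $A=U_1\cup U_2$, $B=U_3\cup U_4$ and $C=\varnothing$. Then
$$\sum_{i\in A,\,j\in B}\Omega_{ij}^4=\frac1{16\,|U_2|\,|U_3|}.$$
By (15), the sum in (14) is $O(n^{-2})$. The left side is again bounded below, so $\Lambda'$ is at least a constant times $n^2$. ∎

## 5 Summary

For real symmetric kernels with eigenvalues in $[\varepsilon,1-\varepsilon]$, composition and the global bidirected Markov property hold approximately, with constants that do not depend on the number of items. The best constants have orders $\varepsilon^{-2}$ and $\varepsilon^{-4}$. Both orders are attained by a system of pairs with a single vacancy, and the first is the square of the Gaussian bound. For the context-specific undirected model, bounds on the spectrum are not enough: the best constants grow like $n$ and $n^2$.

We have determined orders of growth only. The absolute factors in our upper and lower bounds are far apart, and we do not know the leading constants as $\varepsilon\to0$, or the correct dependence on $\varepsilon$ in Theorem 4. We have also not treated singleton-transitivity, whose conclusion is a disjunction and calls for a different kind of inequality.

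## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Boege, T. (2025). On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

Brunel, V.-E., Moitra, A., Rigollet, P. and Urschel, J. (2017). Rates of estimation for determinantal point processes. *Conference on Learning Theory*. arXiv:1706.00961.

Bufetov, A. I., Qiu, Y. and Shamov, A. (2021). Kernels of conditional determinantal measures and the Lyons-Peres completeness conjecture. *Journal of the European Mathematical Society* 23.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Hayden, P., Headrick, M. and Maloney, A. (2013). Holographic mutual information is monogamous. *Physical Review D* 87.

Kaced, T. and Romashchenko, A. (2013). Conditional information inequalities for entropic and almost entropic points. *IEEE Transactions on Information Theory* 59.

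Kenig, B. and Suciu, D. (2022). Integrity constraints revisited: from exact to approximate implication. *Logical Methods in Computer Science* 18.

Kirkwood, J. G. (1935). Statistical mechanics of fluid mixtures. *Journal of Chemical Physics* 3.

Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning* 5.

Lyons, R. and Steif, J. E. (2003). Stationary determinantal processes: phase multiplicity, Bernoullicity, entropy, and domination. *Duke Mathematical Journal* 120.

Poinas, A., Delyon, B. and Lavancier, F. (2019). Mixing properties and central limit theorem for associated point processes. *Bernoulli* 25.

Sadeghi, K. and Rinaldo, A. (2019). Markov properties of discrete determinantal point processes. *AISTATS*, PMLR 89, 1313–1321. arXiv:1810.02294.

Shirai, T. and Takahashi, Y. (2003). Random point fields associated with certain Fredholm determinants II: fermion shifts and their ergodic and Gibbs properties. *Annals of Probability* 31.

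Tadić, T. (2014). Graphical structure of conditional independencies in determinantal point processes. arXiv:1406.5577.
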